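# Near-Optimal Quantum Circuits for High-Accuracy Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multimarginal optimal transport (MOT) with $m\ge3$ marginals on $n$ points, $N=n^m$ cost entries, and normalized inverse accuracy $\kappa$. Augustino et al. construct an exactly feasible sparse coupling with $\widetilde O(\sqrt{Nn}\,\kappa^3)$ quantum cost queries. Without quantum random-access memory (qRAM), their circuit has $\widetilde O(n\sqrt{Nn}\,\kappa^3)$ gates. We remove both the factor $\kappa^3$ and the factor $n$. Our algorithm returns an exactly feasible coupling with $\widetilde O(n)$ atoms and a dual certificate. It uses $\widetilde O(\sqrt{Nn})$ elementary gates and cost queries, $\widetilde O(n)$ qubits, no qRAM, and $\widetilde O(n^3)$ further classical operations. Here $\widetilde O$ hides polynomials in $m$, $\log n$, $\log\kappa$ and the input word length. We also prove that $\Omega(\sqrt{Nn}/m^2)$ queries are necessary at constant accuracy, for all $m,n\ge2$ and every output size. Up to the hidden factors, the quantum gate count is therefore optimal for every $m\ge3$, and the total time is optimal for every $m\ge5$.

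## 1 Introduction

Given probability vectors $\mu_1,\dots,\mu_m$ on $[n]$ and a cost tensor $C$ with $N=n^m$ entries, multimarginal optimal transport asks for
$$\mathsf{MOT}(C,\mu)=\min\{\langle C,X\rangle: X\ge0,\ \operatorname{proj}_k(X)=\mu_k\ \text{for all }k\in[m]\}.$$
The constructive task is to list the atoms of a coupling that has exactly these marginals and costs at most $\mathsf{MOT}(C,\mu)+\varepsilon$. Write $\Delta_C=\max C-\min C$ and $\kappa=\max\{1,\Delta_C/\varepsilon\}$.

Augustino et al. [ASA+26, Theorem 5.3] solve this task with $m^4\sqrt{Nn}\,\kappa^3$ quantum cost queries, up to logarithms. For fixed $m$, they show that $\sqrt{Nn}$ is the right scale for sparse outputs and that classical algorithms need nearly $N$ queries. They identify three limitations:

- The dependence on $\kappa$ is cubic, so the speedup disappears at high accuracy.
- Each coherent lookup of a potential costs $\widetilde O(n)$ gates without qRAM.
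- The lower bound does not cover growing $m$.

At high accuracy, the best bound we know in the literature comes from Apers and Gribling [AG23]. They run a cutting-plane method and find each violated constraint by Grover search. On the MOT dual, this makes $\widetilde O(n)$ searches of cost $\widetilde O(\sqrt N)$ each, again with coherent lookups.

We address all three limitations. Our main result, Theorem 5.1, constructs the coupling with $\widetilde O(\sqrt{Nn})$ gates in the ordinary circuit model, with polylogarithmic dependence on $\kappa$. Table 1 compares the bounds.

**Table 1.** Quantum algorithms for MOT with $m\ge3$, omitting polynomial factors in $m$, the word length and logarithms. Total time counts cost queries, gates and classical operations.

| Method | Cost queries | Total time | qRAM |
|---|---|---|---|
| Sinkhorn and recovery [ASA+26, Thm. 5.3] | $\sqrt{Nn}\,\kappa^3$ | $\sqrt{Nn}\,\kappa^3$ | yes |
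| The same, compiled [ASA+26, Rem. 5.5] | $\sqrt{Nn}\,\kappa^3$ | $n\sqrt{Nn}\,\kappa^3$ | no |
| Cutting planes and Grover [AG23] | $n\sqrt N$ | $n\sqrt N+n^3$ | yes |
| **Theorem 5.1** | $\boldsymbol{\sqrt{Nn}}$ | $\boldsymbol{\sqrt{Nn}+n^3}$ | **no** |
| **Proposition 5.3** | $\sqrt{Nn}\,\kappa^2$ | $\sqrt{Nn}\,\kappa^2+n^2\kappa^6$ | **no** |
| **Lower bound, Theorem 7.1** | $\sqrt{Nn}$ | $\sqrt{Nn}$ | allowed |

The algorithm has two ingredients. The first is a separation procedure whose cost is amortized over an arbitrary sequence of queries. It inspects a constraint at a rate equal to the constraint's current movement divided by its accumulated movement. These rates telescope, so each constraint is inspected only polylogarithmically often on average. Some violations go unnoticed, but a weighted average of the queries still yields a feasible dual point that roughly halves the remaining gap.

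The second ingredient finds the constraints to inspect without storing anything for each of them. Using sketches and hashing, we cover them by a few sets $S$, each defined by four inequalities of the form $\sum_k f_{k,i_k}\ge0$. We search such a set with $\widetilde O(\sqrt{|S|+N/n})$ gates by a quantum walk on a tree of nested boxes. Loading a large box is expensive, but the walk does so rarely. Summing over $\widetilde O(n)$ searches gives $\widetilde O(\sqrt{Nn})$.

Section 2 describes the model. Sections 3 and 4 develop range search and separation, and Section 5 combines them. Section 6 discusses related techniques, Section 7 proves the lower bound, and Section 8 lists the remaining limitations.

## 2 Preliminaries

Assume $n\ge2$, put $M=mn$, and stack the marginals into $\mu\in\mathbb R^M$. For $y\in\mathbb R^M$ and $i\in[n]^m$, write
$$y[i]=\sum_{k=1}^m y_{k,i_k}.$$
A vector $u$ is *dual feasible* if $u[i]\le C_i$ for all $i$. In that case $\mu^\top u\le\mathsf{MOT}(C,\mu)$. The indicator $\mathbf 1^{(1)}$ of the first block satisfies $\mathbf 1^{(1)}[i]=1=\mu^\top\mathbf 1^{(1)}$. The marginal error of a tensor $x$ is $E(x)=\sum_k\|\operatorname{proj}_k(x)-\mu_k\|_1$.

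Costs, masses and $\varepsilon$ are fixed-point numbers with at most $b$ bits, so $\log\kappa=O(b)$. The notation $\widetilde O$ hides polynomials in $m$, $\log n$ and $b$. In auxiliary statements it also hides polynomials in the logarithms of the other parameters.

The marginals are classical input. A randomized classical controller with unit-cost arithmetic runs circuits made of one- and two-qubit gates and the cost oracle $|i,w\rangle\mapsto|i,w\oplus C_i\rangle$. A cost query counts as a gate, and there is no other oracle. Classical data enter a circuit through NOT gates, which we count. Our circuits can be written down in time nearly linear in their size, and we do not count this time again among the classical operations.

We use the cutting-plane method of Lee, Sidford and Wong in its certificate form. Its final polytope has small width and is cut out by box facets and relaxations of the halfspaces it received.

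**Theorem 2.1 (Cutting planes; [LSW15, Theorem 31]).** *Let $0<r<1$. There is a randomized procedure that queries points of $\mathbb R^d$ and receives, for each, a halfspace that excludes the point from its interior. Unless the responder stops it earlier, it halts after an expected $O(d\log(2d/r))$ queries and $d^3\log^{O(1)}(2d/r)$ arithmetic operations. When it halts, the intersection of $[-2,2]^d$ with the received halfspaces contains no Euclidean ball of radius $r$.*

A query outside $[-2,2]^d$ can be answered with a facet of the box, so we assume that all queries lie in it.

The next lemma is the trimming and completion step of [ASA+26, Lemma 5.2].

**Lemma 2.2 (Exact feasibility).** *Let $0\le C\le1$, and let $x\ge0$ have $s$ atoms. In $\widetilde O(s+n)$ operations one can compute a coupling with at most $s+mn$ atoms and cost at most $\langle C,x\rangle+E(x)$.*

*Proof.* For $k=1,\dots,m$ in turn, remove mass from each slice $\{i_k=a\}$ that exceeds $\mu_{k,a}$, until it equals $\mu_{k,a}$. Mode $k$ removes at most $\|(\operatorname{proj}_k(x)-\mu_k)_+\|_1$. Also $1-\|x\|_1\le\|(\mu_1-\operatorname{proj}_1(x))_+\|_1$. The remaining deficit vectors are therefore nonnegative and have a common mass of at most $E(x)$.

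Repeatedly pick one positive deficit in each mode, and place the smallest of these amounts on the corresponding entry. Each new atom clears a deficit, so at most $mn$ are added. The added mass costs at most $E(x)$. ∎

## 3 Additive range search without qRAM

### 3.1 Searching a tree with level-dependent costs

A *computed tree* of depth $D$ has binary strings as nodes. Each node $v$ carries a bit string $d(v)$ that includes its status: live, dead or marked. The root is live and its data are known. A live node $v$ at depth $j-1$ has two children, with $d(vx)=\varphi_j(d(v),x)$ for $x\in\{0,1\}$. Other nodes are leaves, and no node at depth $D$ is live.

Let $c_j$ bound both the gates and the qubits needed for the controlled operation $|d,x,e\rangle\mapsto|d,x,e\oplus\varphi_j(d,x)\rangle$. A superposition over depths would ordinarily pay $\sum_jc_j$ at every step. The next lemma instead applies each $\varphi_j$ at its own frequency. It adapts electric-network walks [Bel13] and the catalyst and query-batching arguments of [BJY23].

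**Lemma 3.1 (Tree detection).** *Let $K_1,\dots,K_D$ be positive integers with maximum $K$. There is a circuit with $\operatorname{poly}(D,\log K)\sum_jK_jc_j$ gates, on $O(\sum_jc_j)+\operatorname{poly}(D,\log K)$ qubits, with the following properties.*

1. *If the tree has a marked node, the circuit accepts with probability at least $2/3$.*
2. *If the tree has no marked node and has at most $K_j^2$ nodes at each depth $j\ge1$, the circuit rejects with probability at least $2/3$.*

*Proof.* **The walk.** Put $w_0=1$, and for $j\ge1$ put $w_j=1/K_j$ and $\ell_j=\lceil K/K_j\rceil$. Then $\ell_jK_j\le2K$. Give each node $v$ at depth $j\ge1$ two lanes of basis states, $|v,\downarrow,p\rangle$ and $|v,\uparrow,p\rangle$ for $1\le p\le\ell_j$. Add a port state $|*\rangle$.

The step $U$ increments $p$ when $p<\ell_j$. At a live node $v$ of depth $j$, it maps the three *arrivals*
$$|v,\downarrow,\ell_j\rangle,\quad|v0,\uparrow,\ell_{j+1}\rangle,\quad|v1,\uparrow,\ell_{j+1}\rangle$$
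to the three *departures*
$$|v,\uparrow,1\rangle,\quad|v0,\downarrow,1\rangle,\quad|v1,\downarrow,1\rangle$$
by the matrix $2\psi_j\psi_j^\top-I$. Here $\psi_j$ is the unit vector proportional to $(\sqrt{w_j},\sqrt{w_{j+1}},\sqrt{w_{j+1}})$. At the root, the first arrival and the first departure are both $|*\rangle$. At a leaf, $U$ maps $|v,\downarrow,\ell_j\rangle$ to $|v,\uparrow,1\rangle$, with a minus sign if $v$ is marked. This defines a unitary.

**Detection.** In case 2, let $\chi$ have amplitude $\sqrt{w_j}$ on every lane state of depth $j$. The arrival amplitudes at each live node are proportional to $\psi_j$, so
$$U(|*\rangle+\chi)=|*\rangle+\chi,\qquad\|\chi\|^2\le\sum_j2\ell_jK_j^2w_j\le4DK.$$
In case 1, fix a path from the root to a marked node. Let $\chi$ have amplitude $w_j^{-1/2}$ on its downward lanes and $-w_j^{-1/2}$ on its upward lanes. The arrival amplitudes at each live node are now orthogonal to $\psi_j$, so
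$$U(|*\rangle+\chi)=-|*\rangle+\chi,\qquad\|\chi\|^2\le\sum_j2\ell_j/w_j\le4DK.$$

Let $Q$ be the least power of two with $Q\ge1600DK$. Use $Q$ ports $|*_1\rangle,\dots,|*_Q\rangle$, with uniform superposition $|\phi\rangle$. At time $t=1,\dots,Q$, apply $U$ with port $|*_t\rangle$ and leave the other ports unchanged. These steps map $|\phi\rangle+\chi/\sqrt Q$ to $\pm|\phi\rangle+\chi/\sqrt Q$. They therefore map $|\phi\rangle$ to within $2\|\chi\|/\sqrt Q\le1/10$ of $\pm|\phi\rangle$. A Hadamard test against an idle state determines the sign with probability at least $2/3$.

**Implementation.** Use data registers $R_0,\dots,R_D$. Initially $R_0$ holds the root data and the others are zero. After step $t$, perform a *refresh* for every $j$ with $\ell_j\mid t$: if the walker is on a lane of a node $v$ of depth $j$, XOR $\varphi_j(R_{j-1},v_j)$ into $R_j$.

We claim that after step $t$ and its refreshes, the data registers are a function of $t$ and the walker's basis state. Ports and the idle state have the initial contents. At position $p$ on a lane of a node $v$ of depth $j$:

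- $R_0,\dots,R_{j-1}$ hold the data of the proper ancestors of $v$, and the registers after $R_j$ are zero;
- $R_j=d(v)$ if the lane is downward and $t\bmod\ell_j<p$, or if it is upward and $t\bmod\ell_j\ge p$;
- otherwise $R_j=0$.

Along a lane, the truth value of $t\bmod\ell_j<p$ changes exactly when a refresh occurs, so the claim is preserved. At a node $v$, all arrivals have the same register contents, namely the data of $v$ and its ancestors. These are also the contents that every departure requires before the refreshes. The claim follows by induction, and the data registers do not disturb interference.

Every arrival at $v$ finds the status of $v$ in $R_j$. Thus $U$ can act on the $O(D+\log Q)$ walker qubits, controlled only on the status fields of the registers. To make it unitary for every setting of those fields, let arrivals from below a non-live node bounce back. It then consists of index arithmetic and one of $O(D)$ matrices of size three, and costs $\operatorname{poly}(D,\log K)$ gates. Refresh $j$ is performed at most $Q/\ell_j=O(DK_j)$ times. Summing gives the stated bounds. ∎

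### 3.2 From trees to additive ranges

**Lemma 3.2 (Crossed cells).** *Let $f\in\mathbb R^M$ and $B=I_1\times\dots\times I_m\subseteq[n]^m$. Sort each $I_k$ by $f_{k,\cdot}$ and cut it into intervals of at most $\alpha|I_k|$ elements. The product cells on which $\min f[i]<0\le\max f[i]$ contain at most $2m\alpha|B|$ points in total.*

*Proof.* Represent the sorted elements of $I_k$ by equal subintervals of $[0,1)$. Then $f$ becomes a coordinatewise nondecreasing function on $[0,1)^m$. Extend it to $\mathbb R^m$ by keeping each summand constant beyond the endpoints.

A point $x$ in one of the stated cells satisfies $f(x-\alpha\mathbf 1)<0\le f(x+\alpha\mathbf 1)$. For uniform $x$, this event has probability
$$\Pr[f(x+\alpha\mathbf 1)\ge0]-\Pr[f(x-\alpha\mathbf 1)\ge0].$$
This is at most the total variation distance between the two shifted uniform distributions, which is at most $2m\alpha$. ∎

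**Theorem 3.3 (Additive range search).** *Let $m\ge3$. Suppose each pair $(k,a)\in[m]\times[n]$ has a classical record of $\widetilde O(1)$ bits, which includes $a$ and the $(k,a)$ coordinates of fixed-point vectors $f_1,\dots,f_4$. Let*
$$S=\{i\in[n]^m:f_r[i]\ge0\text{ for }r=1,\dots,4\}.$$
*Let $P(i)$ be a predicate computable in $\widetilde O(1)$ gates from $C_i$ and the $m$ records of $i$. For $0<\zeta\le1/N$, there is an algorithm that returns either $\bot$ or an index $i\in S$ satisfying $P$. If such an index exists, it returns one with probability at least $1-\zeta$. It uses $\widetilde O(n)$ qubits and an expected $\widetilde O(\sqrt{|S|+N/n})$ gates, without knowing $|S|$.*

*Proof.* **The tree.** A node is a box, stored as $m$ lists of records, and the root is $[n]^m$. A box is dead if it is empty or some $f_r$ is negative throughout it. If the root is dead, return $\bot$. The *type* of any other box is the least $r$ for which $f_r$ is negative somewhere in it, or $5$ if there is no such $r$. Types do not decrease along a path, and boxes of type $5$ lie in $S$.

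To split a box of type $r$ at depth $j$, sort list $1+(j\bmod m)$ by $f_r$, breaking ties by index. For type $5$, sort by index. One child keeps the first half of the list, rounded up, and the other keeps the rest. At depth $D=m\lceil\log_2n\rceil$, every surviving box is a single point of $S$. Declare it marked if $P$ holds and dead otherwise.

Put $\sigma_j=\lceil n/2^{\lfloor j/m\rfloor}\rceil$. After $l$ halvings, a list has $\lfloor n/2^l\rfloor$ or $\lceil n/2^l\rceil$ elements. Hence nonempty lists at depth $j$ have lengths in $[\sigma_j/4,\sigma_j]$. Also $\sigma_{j-1}\le2\sigma_j$.

Store each list in $\sigma_j$ slots with validity flags. The minimum or maximum of $f_r$ on a box is a sum of list minima or maxima. Sorting and compaction can be done with sorting networks [Bat68]. Thus $c_{j+1}=\widetilde O(\sigma_j)$.

**Counting nodes.** Let $V_r(j)$ be the number of points in live boxes of depth $j$ and type at most $r$. We show by induction on $r\le4$ that
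$$V_r(j)\le\Gamma_r\,\sigma_jN/n,\qquad\Gamma_0=0,\quad\Gamma_r=8m+(1+16mD)\Gamma_{r-1}.\tag{1}$$
Assign each type-$r$ box at depth $j$ to its highest ancestor $B$ of type $r$, possibly itself. Let $j'$ be the depth of $B$. All splits between $B$ and the box use the order of $f_r$. The boxes assigned to $B$ are therefore crossed cells of one product partition as in Lemma 3.2, with $\alpha=4\sigma_j/\sigma_{j'}$. They contain at most $8m|B|\sigma_j/\sigma_{j'}$ points.

If $B$ is the root, this is $8m\sigma_jN/n$. For each $j'\ge1$, the possible boxes $B$ have parents of type less than $r$. They contain at most $V_{r-1}(j'-1)\le2\Gamma_{r-1}\sigma_{j'}N/n$ points, so they contribute at most $16m\Gamma_{r-1}\sigma_jN/n$. Summing over $j'$ and adding $V_{r-1}(j)$ proves (1). In particular, $\Gamma_4=O(m^4D^3)=\widetilde O(1)$.

The live boxes at depth $j$ are disjoint and contain at most $|S|+\Gamma_4\sigma_jN/n$ points. Since $m\ge3$, each contains at least $(\sigma_j/4)^3$ points. The number of nodes at depth $j+1$ is therefore at most $128(|S|+\Gamma_4N/n)/\sigma_j^2$.

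For a guess $s$, apply Lemma 3.1 with
$$K_{j+1}=\left\lceil\sqrt{128(s+\Gamma_4N/n)}\,/\,\sigma_j\right\rceil.$$
Because $\sigma_j\le n\le\sqrt{N/n}$, this test costs $\widetilde O(\sqrt{s+N/n})$ gates. Its first guarantee holds for every $s$, and its second holds when $s\ge|S|$.

**Finding an index.** Try $s=1,2,4,\dots$, up to $2N$. If the test rejects the whole tree, return $\bot$. Otherwise descend one bit at a time, entering child $0$ if the test accepts its subtree and child $1$ if not. To test a subtree, declare all nodes inconsistent with its prefix dead, which only shrinks the tree. Check the resulting leaf directly. Return it if it is marked, and otherwise try the next guess. Return $\bot$ if the guesses run out.

Amplify the tests so that all applicable guarantees hold with probability at least $1-\zeta$. On this event, a tree with a marked node is never rejected, and the algorithm stops correctly by the first guess $s\ge|S|$. The complementary event adds only $\zeta\cdot\widetilde O(\sqrt N)$ to the expected cost. ∎

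## 4 Amortized separation for the MOT dual

In this section, $m\ge3$ and $0\le C\le1$. Fix a power of two $\delta\le1/2$, and let $\gamma$ be the largest power of two with $\gamma\le\delta/(2m)$. A *grid vector* is an element of $\gamma\mathbb Z^M$. Rounding $y$ down to the grid, written $\lfloor y\rfloor_\gamma$, decreases $\mu^\top y$ and every $y[i]$ by at most $\delta/2$.

### 4.1 Sampling a violated constraint

Consider grid vectors $y\in[-2,2]^M$ and $u\in[-3,3]^M$, and a *history* $v_1,\dots,v_t\in\mathbb R^M$ with $\sum_s\|v_s\|_\infty\le10$. Define the current movement, accumulated movement and rate of constraint $i$ by
$$z_i=(y-u)[i],\qquad\rho_i=\delta+\sum_{s=1}^t|v_s[i]|,\qquad q_i=|z_i|/\rho_i.$$
Put
$$\mathcal V=\{i:y[i]>C_i,\ z_i>0\},\qquad Z=\sum_{i\in\mathcal V}q_i,\qquad F(\theta)=\sum_{i\in[n]^m}\min\{1,\theta q_i\}.$$

**Lemma 4.1 (One trial).** *Let $\theta\le1$ be a power of two, and let $0<\zeta\le1/N$. There is a procedure $\mathrm{Trial}(\theta)$ that returns $\bot$ or an element of $\mathcal V$. If $\theta Z\le1/4$, it returns each $i\in\mathcal V$ with probability at least $\theta q_i/4-\zeta$. For every $\theta$, it uses an expected $\widetilde O(\sqrt{F(\theta)+N/n})$ gates, $\widetilde O(n)$ qubits and $\widetilde O(n(t+1))$ classical operations.*

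*Proof.* **Sketching the history.** We use Cauchy sketches [Ind06]. Let $J=O(\log(N/\zeta))$ be a sufficiently large odd number. Draw fresh independent standard Cauchy variables $\xi_{js}$ for $j\le J$ and $s\le t$. Return $\bot$ if some $|\xi_{js}|>4Jt/\zeta$, which has probability at most $\zeta/4$.

Let $g_j$ be a grid vector within $\gamma$ of $\sum_s\xi_{js}v_s$ in each coordinate. Unless we have returned, its coordinates have $\widetilde O(1)$ bits, and $\widetilde O(1)$ bits of each $\xi_{js}$ suffice to compute them. Put $\rho_{ij}=\delta+|g_j[i]|$, and let $\widehat\rho_i$ be the median over $j$. By stability of the Cauchy distribution, for each fixed $i$,
$$\bigl|\rho_{ij}-\delta-(\rho_i-\delta)|\xi'_j|\bigr|\le\delta/2\tag{2}$$
with independent standard Cauchy variables $\xi'_j$.

The events $|\xi'_j|<1/2$ and $|\xi'_j|>2$ each have probability below $0.3$. Hoeffding's inequality and a union bound show that, except with probability $\zeta/4$,
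$$\rho_i/2\le\widehat\rho_i\le2\rho_i\quad\text{for all }i.\tag{3}$$
We also have
$$\mathbb E[1/\rho_{ij}]=O(\log(m/\delta))/\rho_i.\tag{4}$$
To see this, put $a=\rho_i-\delta\le10m$. If $a\le\delta$, then $1/\rho_{ij}\le1/\delta\le2/\rho_i$. Otherwise $a\ge\rho_i/2$. The density of $|\xi'_j|$ is at most one, so (2) bounds the expectation by
$$\int_0^1\frac{dx}{\delta/2+ax}+\frac1a=\frac{1+\ln(1+2a/\delta)}a.$$

**Isolating a constraint.** Let $H$ be the least power of two with $H\ge4/\zeta$. Draw $h\in\{0,\dots,H-1\}^M$ uniformly, and put $\lambda(i)=1+(h[i]\bmod H)$. Two distinct indices use different coordinates of $h$ in some mode. Hence the values $\lambda(i)$ are pairwise independent and uniform on $[H]$. Call $i$ *selected* if
$$i\in\mathcal V\quad\text{and}\quad\lambda(i)\widehat\rho_i\le H\theta z_i.$$
This predicate is computable in $\widetilde O(1)$ gates from $C_i$ and records holding the coordinates of $y,u,h,g_1,\dots,g_J$.

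Fix sketches satisfying (3), and suppose $\theta Z\le1/4$. An index $i\in\mathcal V$ is selected with probability $p_i\in[\theta q_i/2-1/H,\ 2\theta q_i]$. By pairwise independence, as in [VV86], it is the only selected index with probability at least
$$p_i(1-2\theta Z)\ge\theta q_i/4-\zeta/4.\tag{5}$$

**Searching.** For $j\le J$, $\beta\in\{1,2,4,\dots,H\}$ and $c\in\{0,\dots,m-1\}$, let $S_{j,\beta,c}$ be the set defined by
$$cH\le h[i]\le cH+\beta-1,\qquad\beta(\delta\pm g_j[i])\le2H\theta z_i.$$
After absorbing constants into the first block, these are four inequalities of the form in Theorem 3.3. Every selected index lies in one of these sets. Indeed, take $j$ attaining the median, the least $\beta\ge\lambda(i)$, and $c=\lfloor h[i]/H\rfloor$.

Search each of the $\widetilde O(1)$ sets for a selected index, with error $\zeta/4$, and return the first one found. Subtracting this error and the two sketch failure probabilities from (5) gives the probability claim.

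Membership in $S_{j,\beta,c}$ implies $\lambda(i)\rho_{ij}\le2H\theta z_i$. Given the sketches, this has probability at most $\min\{1,2\theta|z_i|/\rho_{ij}\}$. By (4), $\mathbb E|S_{j,\beta,c}|=\widetilde O(F(\theta))$. Theorem 3.3 and Jensen's inequality give the gate bound. The classical work consists of forming the sketches and records. ∎

### 4.2 The separation procedure

Let $T$ bound the number of queries, and let $p\in(0,1/2)$ be the failure probability. Let $\theta_0$ be the largest power of two with $\theta_0\le\delta/(20mN)$. Set
$$L=\log_2\frac1\delta,\quad\Lambda=\left\lceil64\ln\frac{2N(T+L)}p\right\rceil,\quad W=(T+L)\Lambda\log_2\frac2{\theta_0},\quad\zeta=\frac1{64NW}.$$

**Algorithm 1 (Amortized separation).** Maintain a vector $u$, initially zero, and a list $\mathcal I$ of indices with their costs, initially empty. The computation is divided into *epochs*. The current epoch stores pairs $(\eta_s,y_s)$, and its history is $v_s=\eta_s(y_s-u)$. On a query $y$:

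1. Replace $y$ by $\lfloor y\rfloor_\gamma$. If $y[i]>C_i$ for some $i\in\mathcal I$, answer $i$.
2. Otherwise run a *round*. Starting from $\eta=0$, perform $\Lambda$ trials at each level $\theta=\theta_0,2\theta_0,\dots,1$, adding $\theta/\Lambda$ to $\eta$ for every trial. Stop as soon as a trial returns an index or $\eta+\sum_s\eta_s\ge1$. Then append $(\eta,y)$ to the stored pairs.
3. If $\Omega=\sum_s\eta_s\ge1$, close the epoch. Set $\bar y=\Omega^{-1}\sum_s\eta_sy_s$, update
$$u\leftarrow\left\lfloor\tfrac12\bigl(u+\bar y-\delta\mathbf 1^{(1)}\bigr)\right\rfloor_\gamma,$$
and discard the stored pairs. If $L$ epochs have been closed, halt and output $u$.
4. If the round returned an index, add it to $\mathcal I$ and answer with it. Otherwise run another round, as in step 2.

**Theorem 4.2 (Separation or a feasible point).** *Fix $\tau\in[0,1]$. Give Algorithm 1 at most $T$ adaptively chosen queries $y\in[-2,2]^M$ with $\mu^\top y\ge\tau$.*

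1. *Every answer $i$ satisfies $y[i]>C_i$ for the corresponding query.*
2. *If the algorithm halts, its output satisfies $\mu^\top u\ge\tau-4\delta$.*
3. *With probability at least $1-p$, the vector $u$ is dual feasible throughout.*

*The whole execution uses an expected $\widetilde O(\sqrt{TN}+T\sqrt{N/n})$ gates, $\widetilde O(n)$ qubits and $\widetilde O(nT^2)$ classical operations.*

*Proof.* Each round answers a query or closes an epoch. There are therefore at most $T+L$ rounds and $W$ trials. An epoch has total weight at most $2$, and the update preserves $\|u\|_\infty\le3$. Hence $\|y-u\|_\infty\le5$, and the hypotheses of Section 4.1 always hold.

A constraint violated by a rounded-down query is also violated by the original query. This proves claim 1. Accounting for both roundings, closing an epoch replaces the gap $G=\tau-\mu^\top u$ by at most $G/2+5\delta/4$. After $L$ epochs, the gap is at most $2^{-L}+5\delta/2\le4\delta$. This proves claim 2.

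**Cost.** In a round of final weight $\eta$, every trial has $\theta\le\Lambda\eta$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,
$$F(\theta)\le\Lambda\sum_i\log_2(1+\eta q_i).$$
Appending the round to the history multiplies $\rho_i$ by exactly $1+\eta q_i$. Over one epoch, $\rho_i$ grows from $\delta$ to at most $\delta+10m$. On every execution, it follows that
$$\sum_{\text{trials}}F(\theta)\le\Lambda^2\log_2(2/\theta_0)\cdot LN\log_2(1+10m/\delta)=\widetilde O(N).$$
Apply Lemma 4.1 to each trial, conditional on the past. By Cauchy–Schwarz, the expected total number of gates is $\widetilde O(\sqrt{WN}+W\sqrt{N/n})$, where $W=\widetilde O(T)$. The sketches and the scans of $\mathcal I$ take $\widetilde O(nT^2)$ operations.

**No level is too large.** We have $Z\le5mN/\delta$, so $\theta_0Z\le1/4$. A round can reach a level with $\theta Z>1/4$ only after $\Lambda$ unsuccessful trials at a level with $1/8<\theta Z\le1/4$. By Lemma 4.1, each of these trials succeeds with probability at least $1/32-N\zeta\ge1/64$. Thus, except with probability $(T+L)e^{-\Lambda/64}\le p/2$, every trial has $\theta Z\le1/4$.

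**No constraint is overlooked for long.** Fix $i$, and let $\pi_r$ be the probability, given the past, that trial $r$ returns $i$. Once $i$ has been returned, step 1 ensures that $\pi_r=0$ from then on. Since $(1-\pi)e^\pi\le1$, the process
$$Y_r=\mathbf 1[i\text{ is not returned in trials }1,\dots,r]\,e^{\pi_1+\dots+\pi_r}$$
is a nonnegative supermartingale with $Y_0=1$.

Put $x=\ln(2N/p)$. If $\sum_r\pi_r>x+1$, then $Y_{r-1}>e^x$ at the last $r$ with $\pi_r>0$. By the maximal inequality, this has probability at most $e^{-x}$. Hence, except with probability $p/2$, we have $\sum_r\pi_r\le x+1$ for every $i$.

Suppose both good events hold. Write $\mathcal V_s,q_{is},z_{is},\rho_{is}$ for the quantities used in round $s$ of an epoch. Lemma 4.1 gives, for every $i$,
$$\sum_{s:\,i\in\mathcal V_s}\eta_sq_{is}\le\frac4\Lambda\Bigl(\sum_r\pi_r+W\zeta\Bigr)\le\frac{4(x+2)}\Lambda\le\frac12.\tag{6}$$

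**Feasibility.** The initial vector $u=0$ is feasible. Suppose $u$ is feasible during an epoch that closes, and fix $i$, with slack $e=C_i-u[i]\ge0$. Let
$$A^+=\sum_s\eta_s\max\{z_{is},0\},\qquad A^-=\sum_s\eta_s\max\{-z_{is},0\}.$$
If $i\notin\mathcal V_s$, then $\max\{z_{is},0\}\le e$. If $i\in\mathcal V_s$, then $z_{is}=q_{is}\rho_{is}$ and $\rho_{is}\le\delta+A^++A^-$. By (6),
$$A^+\le\Omega e+\tfrac12(\delta+A^++A^-),$$
which rearranges to $A^+-A^-\le2\Omega e+\delta$. Since $\Omega\ge1$,
$$(\bar y-u)[i]=(A^+-A^-)/\Omega\le2e+\delta.$$
The updated vector therefore has value at most $u[i]+e=C_i$ at $i$. Claim 3 follows by induction. ∎

## 5 Sparse coupling recovery at high accuracy

The cutting-plane method needs only $T=\widetilde O(n)$ queries. For this value of $T$, both terms in the gate bound of Theorem 4.2 are $\widetilde O(\sqrt{Nn})$.

**Theorem 5.1 (High-accuracy quantum MOT without qRAM).** *Let $m\ge3$ and $\varepsilon>0$. There is a quantum algorithm that, with probability at least $2/3$, returns a classical list for an exactly feasible coupling $X$ and a dual feasible vector $u$ such that*
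$$\mu^\top u\le\mathsf{MOT}(C,\mu)\le\langle C,X\rangle\le\mu^\top u+\varepsilon.$$
*The list has $O(mn\log^2(mn\kappa))$ atoms. The algorithm uses no qRAM, and its resources are:*

- *$\sqrt{Nn}\cdot\operatorname{poly}(m,\log n,\log\kappa)$ cost queries;*
- *$\widetilde O(\sqrt{Nn})$ elementary gates on $\widetilde O(n)$ qubits;*
- *$\widetilde O(n^3)$ further classical arithmetic operations.*

*Proof.* **Normalization.** Find $\min C$ and $\max C$ with $O(\sqrt N)$ queries and $\widetilde O(\sqrt N)$ gates [DH96], with failure probability at most $1/12$. If $\Delta_C\le\varepsilon$, return the greedy coupling from the proof of Lemma 2.2, together with $u=(\min C)\mathbf 1^{(1)}$.

Otherwise subtract $\min C$ from the costs and divide them by the least power of two that is at least $\Delta_C$. Now $0\le C\le1$. Let $\delta$ be the largest power of two with $\delta\le1/(14\kappa)$. It suffices to obtain a duality gap of $7\delta$, since undoing the normalization then gives a gap of at most $\varepsilon$.

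**A threshold test.** For a list of indices $\mathcal I$, define
$$V(\mathcal I)=\max\{\mu^\top y:\|y\|_\infty\le1,\ y[i]\le C_i\text{ for }i\in\mathcal I\}.$$
Dualizing the listed constraints gives
$$V(\mathcal I)=\min\{\Phi(x):x\ge0,\ \operatorname{supp}x\subseteq\mathcal I\},\qquad\Phi(x)=\langle C,x\rangle+E(x).\tag{7}$$

Given $\tau\in[0,1]$, run Theorem 2.1 in dimension $M$ with $r=\delta/(2m)$. Answer a query of objective value less than $\tau$ with the halfspace $\{y:\mu^\top y\ge\tau\}$. Pass the other queries to one instance of Algorithm 1, started afresh for this test. Turn each of its answers $i$ into the halfspace $\{y:y[i]\le C_i\}$.

If Algorithm 1 halts, we obtain $u$ with $\mu^\top u\ge\tau-4\delta$. If the cutting-plane method halts, we obtain a list with $V(\mathcal I)<\tau+\delta$. To see the latter, suppose a maximizer $y$ had value at least $\tau+\delta$. Then the cube $y-[0,\delta/m]^M$ would lie in $[-2,2]^M$ and in every received halfspace. This cube contains a ball of radius $r$, a contradiction.

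**Bisection.** Start with the interval $[\tau_-,\tau_+]=[0,1]$ and $u=0$. Test the midpoint, moving $\tau_-$ to it on the first outcome and $\tau_+$ to it on the second. After $L=\log_2(1/\delta)$ tests, $\tau_+=\tau_-+\delta$, and we hold $u$ with $\mu^\top u\ge\tau_--4\delta$. Either $\tau_+=1$, or we hold a list with $V(\mathcal I)<\tau_++\delta$.

**Recovery.** If $\tau_+=1$, the greedy coupling already costs at most $\tau_+$. Otherwise we solve (7) to accuracy $\delta$ classically, using the stored costs.

A minimizer lies in $[0,1]^{\mathcal I}$, because lowering an entry that exceeds one decreases $\Phi$. The function $\Phi$ is convex and $(m+1)$-Lipschitz in $\ell_1$. Its value and a subgradient take $\widetilde O(|\mathcal I|+n)$ operations. Its nonnegative sublevel set at $V(\mathcal I)+\delta/4$ contains a ball of radius $\delta/\operatorname{poly}(m,|\mathcal I|)$ inside $[0,2]^{\mathcal I}$. Bisection with Theorem 2.1, using subgradient and nonnegativity cuts, therefore finds a $\delta/2$-minimizer in an expected $\widetilde O((|\mathcal I|+n)^3)$ operations. Rounding it down to a dyadic grid with $\widetilde O(1)$ bits loses at most another $\delta/2$.

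Lemma 2.2 now gives a coupling $X$, which is exactly feasible in dyadic arithmetic. In both cases,
$$\langle C,X\rangle\le\tau_++2\delta\le\mu^\top u+7\delta.$$

**Resources and failure probability.** Use $p=1/(12L)$ in each test. Abort if a test exceeds $T$ queries, where $T$ is $12L$ times the expected query bound in Theorem 2.1. Then $T=O(mn\log^2(mn\kappa))$, and $X$ has at most $T+mn$ atoms. Over all tests, dual infeasibility and exceeding $T$ each have probability at most $1/12$.

Theorems 2.1 and 4.2 give the stated resources in expectation. The number of cost queries does not depend on $b$, since all search parameters depend only on $m$, $n$ and $\delta$. Abort if the query count, gate count or classical work exceeds $36$ times its expected bound. This adds at most $1/12$ to the failure probability, for a total of at most $1/3$. ∎

When costs are computed from data points, the cost oracle can be removed as well.

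**Corollary 5.2 (No oracle).** *Suppose the $mn$ support points are classical $B$-bit strings, and a Boolean circuit of size $T_c$ computes $C_i$ from the $m$ points named by $i$. Then the output of Theorem 5.1 can be computed with $\widetilde O((B+T_c)\sqrt{Nn})$ one- and two-qubit gates and $\widetilde O(n^3)$ further classical operations, with no oracle of any kind.*

*Proof.* Include each support point in its record in Theorem 3.3, and evaluate the cost at the leaves. This multiplies each $c_j$ by at most $\widetilde O(B+T_c)$. Find $\min C$ and $\max C$ by bisection, using $O(b)$ searches with $S=[n]^m$. ∎

The term $n^3$ is at most $\sqrt{Nn}$ when $m\ge5$. For $m=3,4$, it can be avoided at moderate accuracy.

**Proposition 5.3 (Moderate accuracy).** *For every $m\ge3$, an exactly feasible additive-$\varepsilon$ coupling can be computed with probability at least $2/3$, without qRAM, using $\widetilde O(\sqrt{Nn}\,\kappa^2)$ gates and $\widetilde O(n^2\kappa^6)$ further classical operations.*

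*Proof.* Make three changes to the preceding algorithm.

First, give every trial the empty history, so that $\rho_i=\delta$. The feasibility proof used only $\delta\le\rho_{is}\le\delta+A^++A^-$, so it remains valid. Now $F(\theta)\le5mN\theta/\delta$, and the levels of the trials in an epoch sum to at most $2\Lambda$. Algorithm 1 therefore uses $\widetilde O(\sqrt{TN/\delta}+T\sqrt{N/n})$ gates and $\widetilde O(nT+T^2)$ operations.

Second, replace the cutting-plane method in each test by the relaxation method [Agm54]. Start at zero, move a distance $r$ along the inward normal of each received halfspace, and project onto the box. If a ball of radius $r$ lies in the box and in all received halfspaces, each step reduces the squared distance to its center by at least $r^2$. Thus $T=\lfloor4M/r^2\rfloor+1=\widetilde O(n\kappa^2)$ steps rule out such a ball.

Third, solve (7) by projected subgradient descent from zero. A minimizer has $\|x\|_2\le\|x\|_1\le1+\Phi(0)=m+1$, and subgradients have norm at most $(m+1)\sqrt T$. The error after $t$ steps is at most the product of these bounds divided by $\sqrt t$ [Bub15, Theorem 3.2]. Hence $\widetilde O(T/\delta^2)$ steps of cost $\widetilde O(T)$ suffice. Substituting $T$ and $\delta$ gives the claim. ∎

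## 6 Comparison with existing quantum approaches

The closest work is [ASA+26], whose output requirement and final rounding we retain. Our outer loop is the cutting-plane benchmark of [AG23]. We save a factor $\sqrt n$ over that benchmark by amortizing the separation calls, whose number is unchanged.

Amortizing Grover searches across a cutting-plane method goes back at least to Blikstad et al. [BBE+22], who obtain $O(n^{3/2}\log^2n)$ quantum queries for unweighted bipartite matching. Their bound counts only queries. A gate bound also requires locating the entries to inspect, which is the purpose of the additive ranges in Lemma 4.1. The telescoping of the rates resembles online row sampling [CMP16]. Repeatedly improving a feasible dual point by a constant factor is the boosting idea used for transshipment in [Zuz23].

Quantum tree search was developed by Montanaro [Mon15] and extended to unequal transition costs by Vihrovs [Vih25]. Belovs, Jeffery and Yolcu [BJY23] show in general how to call different oracles at different frequencies, and Lemma 3.1 is a direct version of that principle for trees. The balance between expensive large boxes and cheap small ones parallels spatial search [AA05]. Processing the four inequalities in succession follows multilevel range searching [Ben80].

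Sorting networks were used to replace qRAM by Beals et al. [BBG+13], who share the cost of reading a table among many simultaneous lookups. Our searches are sequential, because each determines the next query point, so we share that cost within a single walk.

## 7 Lower bounds

The quantum lower bound of [ASA+26, Theorem 7.1] is $\Omega(\sqrt{Nn}/\log n)$, for fixed $m$ and outputs with $n\operatorname{polylog}(n)$ atoms. A planted matching and the adversary method [Amb02] remove the logarithm and both restrictions.

**Theorem 7.1 (Lower bound for every $m$).** *Let $m,n\ge2$. Suppose a quantum algorithm, given any Boolean cost tensor and uniform marginals, lists an exactly feasible additive-$1/10$ coupling with probability at least $2/3$. Then it makes $\Omega(\sqrt{Nn}/m^2)$ cost queries. The constant is absolute, and the output size is unrestricted.*

*Proof.* Let $\pi=(\pi_1,\dots,\pi_m)$ be permutations of $[n]$, with $\pi_1$ the identity. Give cost zero to the *planted* entries $e_a(\pi)=(\pi_1(a),\dots,\pi_m(a))$, and cost one to all others. The optimum is zero.

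Each slice $\{i_1=a\}$ of a coupling has mass $1/n$. If the cost is at most $1/10$, the planted entry carries more than half the mass in at least $4n/5$ slices. For uniform $a$, the heaviest output entry in slice $a$ is therefore $e_a(\pi)$ with probability at least $8/15$.

We will choose a random triple $(\pi,\pi',a)$ such that $(\pi,a)$ and $(\pi',a)$ are both uniform and $e_a(\pi)\ne e_a(\pi')$. The output distributions on $\pi$ and $\pi'$ then have average total variation distance at least $1/15$. Purify the algorithm, and let $\psi_\pi$ be its state on input $\pi$. The average overlap $\mathbb E|\langle\psi_\pi,\psi_{\pi'}\rangle|$ must fall from $1$ to at most $\sqrt{1-1/225}$.

Suppose that, conditional on either input, any fixed planted entry is unplanted in the other with probability at most $p_{\rm out}$. Suppose also that any fixed unplanted entry is planted in the other with probability at most $p_{\rm in}$. Let $\alpha_{\pi,i}$ be the norm of the component of $\psi_\pi$ that queries $i$. One query changes the average overlap by at most
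$$2\,\mathbb E\sum_{i:\ \text{the two costs differ}}\alpha_{\pi,i}\alpha_{\pi',i}\le4\sqrt{p_{\rm in}p_{\rm out}}.$$
The inequality applies Cauchy–Schwarz separately to the entries planted only in $\pi$ and those planted only in $\pi'$, and uses $\sum_i\alpha_{\pi,i}^2=1$. Thus $\Omega(1/\sqrt{p_{\rm in}p_{\rm out}})$ queries are necessary. It remains to construct the triple from a uniform $\pi$.

If $n\ge m^2$, choose distinct $a_0,\dots,a_{m-1}$ uniformly and put $a=a_0$. Set $\pi'_k(a_j)=\pi_k(a_{j+k-1})$, with subscripts of $a$ taken modulo $m$, and leave all other values unchanged. Only $m$ planted entries move, so $p_{\rm out}\le m/n$. Given $\pi$ and $j$, the entry $e_{a_j}(\pi')$ determines the whole tuple. Hence
$$p_{\rm in}\le\frac m{n(n-1)\cdots(n-m+1)}\le\frac{2m}N.$$
The inverse shift gives the same bounds conditional on $\pi'$. This yields $\Omega(\sqrt{Nn}/m)$ queries.

If $n<m^2$, choose $a$ uniformly and a uniform nonzero $(s_2,\dots,s_m)\in\mathbb Z_n^{m-1}$. Set $\pi'_k=\pi_k+s_k$ modulo $n$ for $k\ge2$. Then $p_{\rm out}\le1$ and $p_{\rm in}\le1/(n^{m-1}-1)\le2n/N$. This yields $\Omega(\sqrt{N/n})$ queries, and $\sqrt{N/n}>\sqrt{Nn}/m^2$. ∎

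**Corollary 7.2 (Tight complexity without qRAM).** *Let $0\le C\le1$, $\varepsilon\le1/10$ and $b\le\operatorname{polylog}(N)$. Up to factors $\operatorname{polylog}(N)$, constructing an exactly feasible additive-$\varepsilon$ coupling has quantum gate complexity $\sqrt{Nn}$ for every $m\ge3$. Its total time complexity is the same if $m\ge5$, or if $m\in\{3,4\}$ and $1/\varepsilon\le\operatorname{polylog}(N)$.*

*Proof.* Combine Theorem 5.1, Proposition 5.3 and Theorem 7.1, using $m\le\log_2N$. ∎

## 8 Discussion and limitations

For $m\ge5$, the accuracy can be as small as $2^{-\operatorname{polylog}(N)}$ without changing the optimal time exponent, and qRAM does not change it either. At high accuracy with fewer marginals, the classical term dominates. The total time is $\widetilde O(n^3)$ for $m=4$, against a lower bound of $\Omega(n^{5/2})$. For $m=3$ it is also $\widetilde O(n^3)$, so only the quantum gates and cost queries are sublinear in $N$. The range search needs at least three modes, and we claim no upper bound for $m=2$.

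We have not optimized the hidden factors. The power of $m$ is larger than the $m^4$ of [ASA+26], so their query bound can be smaller at constant accuracy. Gate counts assume unrestricted connectivity, and the classical linear algebra is counted in arithmetic operations. Our bounds also do not address exact solutions for costs of unbounded precision.
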